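# Finite dominating sets for continuous maximal covering location problems with interconnected facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study when the planar maximal covering location problem with interconnected facilities admits a polynomial set of candidate sites that contains an optimal solution for every choice of the demand weights. We answer the question for every norm, for the six link structures of Blanco and Gázquez and for spanning trees. Such a set always exists for matchings, stars and ring-stars. For complete graphs it exists if and only if the unit ball is a polygon. For lines, cycles and spanning trees it exists if and only if the unit ball is a parallelogram. In the remaining cases, with $n$ demand points and $p$ facilities, the worst-case number of sites is $n^{\Theta(p)}$ for large fixed $p$, and $2^{\Theta(n)}$ for $p=\lfloor n/2\rfloor$. The same construction shows that the Euclidean problem with complete interconnection and binary-encoded data is NP-hard even if the number of facilities is unlimited.

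## 1. Introduction

The Maximal Covering Location Problem (MCLP) asks for the positions of $p$ facilities that cover the largest possible weight of $n$ demand points. In the Euclidean plane, Church [3] showed that the facilities can be chosen among the demand points and the intersections of their coverage circles. These $O(n^2)$ Circle Intersection Points (CIP) work for all weights, and they reduce the continuous problem to a discrete one. A set with this property is called a *finite dominating set* (FDS). The search for such sets is a standard approach in Location Analysis (see [6]).

In many applications the facilities must also communicate with each other. Cherkesly, Landete and Laporte [2] studied discrete models with this requirement. Blanco and Gázquez [1] introduced the continuous MCLP with Interconnected Facilities (MCLPIF), where facilities that are adjacent in a prescribed graph must be at distance at most $r$. They showed with five demand points that the CIP set may miss the optimum [1, Example 4]. They then turned to formulations in the allocation variables, and suggested that block norms might make the problem easier to analyze. Their example leaves open whether a richer polynomial set could replace the CIP set.

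In this paper we settle this question for every planar norm. We write $2g$ for the number of sides of the unit ball, with $g=\infty$ if it is not a polygon. Table 1 gives the worst-case size of a smallest FDS.

| Structure | $g=2$ (e.g. $\ell_1$, $\ell_\infty$) | $3\le g<\infty$ | $g=\infty$ (e.g. $\ell_2$) |
|---|---|---|---|
| Matching, Star, Ring-Star | polynomial | polynomial | polynomial |
| Complete | polynomial | polynomial | $n^{\Theta(p)}$ |
| Line, Cycle, Tree | polynomial | $n^{\Theta(p)}$ | $n^{\Theta(p)}$ |

*Table 1. "Polynomial" means polynomial in $n$ and $p$ for a fixed norm. The entries $n^{\Theta(p)}$ refer to large fixed $p$ and $n\to\infty$.*

The lower bounds are unconditional and use a single coverage radius. For example, in the Euclidean plane the Line and Complete structures need $\lfloor n/p\rfloor^{\lfloor p/2\rfloor}$ sites in the worst case, for all $n\ge p\ge3$. Thus, no polynomial enlargement of the CIP set is valid. Block norms help for the Complete structure, with a polynomial whose degree must grow linearly in $g$. For the Line structure, a hexagonal norm already forces exponential size.

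We also obtain a complexity result. The NP-hardness proof in [1] makes the links irrelevant and relies on the limit $p$. We show that the Euclidean Complete problem with binary-encoded data is NP-hard with no limit on $p$, for any fixed positive rational coverage radius $R$ and link radius $r$. That problem asks for a heaviest subfamily of equal disks that can be pierced by a set of diameter at most $r$. Both of its limiting cases are polynomial: $r=0$ is the one-facility MCLP, and $R=0$ is the maximum weight clique problem in unit disk graphs, solved by the method of [4]. Minimizing the diameter when *all* the regions must be pierced was studied in [9].

The closest earlier lower bound that we know is due to Puerto and Rodríguez-Chía [13], who ruled out a polynomial FDS for the ordered $p$-median problem on networks. There the difficulty comes from the ordered objective, whereas here it comes from the links. On the positive side, Maier, Ullmert and Hamacher [10] constructed an FDS for a different multifacility problem, with polyhedral gauges and interactions along a tree.

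Section 2 fixes the notation and gives a general upper bound. Section 3 deals with the polynomial cases, and Section 4 contains the lower bounds. The complexity results are proved in Section 5, and Section 6 lists some open questions.

## 2. Finite Dominating Sets for the MCLPIF

In this section we define the quantity under study and prove the selection lemma used in the upper bounds.

Let $\|\cdot\|$ be a norm on $\mathbb R^2$ with unit ball $\mathbb B$, and let $N=\{1,\dots,n\}$ and $P=\{1,\dots,p\}$. Each demand point $a_i$ has a radius $R_i\ge0$ and a weight $\omega_i>0$. It is *covered* by the points of $D_i=a_i+R_i\mathbb B$. We are also given $r>0$ and one of the following graph structures on $P$:

- **Complete**, **Line**, **Cycle**, **Star** and **Matching**: the complete graph, a path, a cycle, a star and a perfect matching, respectively.
- **Ring-Star**: a star whose leaves are also joined in a ring. The ring may be closed or open. Both versions appear in [1], and our proof covers both.
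- **Tree**: any spanning tree, chosen as part of the solution.

A *solution* is a vector $(X_1,\dots,X_p)$ of points such that $\|X_j-X_k\|\le r$ for every edge, or *link*, $jk$. The MCLPIF maximizes the total weight of the covered demand points. As in formulation (NL) of [1], facilities may coincide and need not cover any point.

A finite set $Z\subset\mathbb R^2$ is an *FDS* if, for every positive weight vector, some optimal solution has all its facilities in $Z$. The set $Z$ may depend in any way on the remaining data. For a fixed norm and structure, $\Phi(n,p)$ denotes the least number such that every instance with at most $n$ demand points and $p$ facilities has an FDS of at most that size.

We use two simple observations. First, a connected component of the link graph that covers nothing can be collapsed onto $a_1$. Hence, in the upper bounds we may assume that every component covers some point. All facilities then lie in a box $W$ that depends only on the balls $D_i$ and on $pr$.

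Second, let $b_1,b_2$ be unit vectors that maximize $|\det(b_1,b_2)|$. By Cramer's rule,
$$
\mathbb B\subseteq\{\alpha b_1+\beta b_2:\ |\alpha|,|\beta|\le1\}. \tag{1}
$$
This parallelogram has perimeter $8$ in the given norm. Perimeter is monotone on convex sets, so the unit circle has length at most $8$.

The next result is a standard consequence of Helly's theorem (see [12, Section 8.1]).

**Lemma 1.** *Let $K_0\subset\mathbb R^m$ be compact and convex, and let $\mathcal K$ be a family of $s$ closed convex sets. Some set of at most $(s+1)^m$ points meets every nonempty set of the form $K_0\cap\bigcap_{K\in\mathcal K'}K$, with $\mathcal K'\subseteq\mathcal K$.*

*Proof.* Take the lexicographic minima of the nonempty intersections with $|\mathcal K'|\le m$. Now let $y^*$ be the lexicographic minimum for an arbitrary $\mathcal K'$. The set $H=\{y\in K_0:y<_{\rm lex}y^*\}$ is convex, and the family $\mathcal K'\cup\{H\}$ has empty intersection. By Helly's theorem, so does a subfamily with at most $m+1$ members. This subfamily includes $H$, since the other sets contain $y^*$. Hence $y^*$ is also the lexicographic minimum for at most $m$ members of $\mathcal K'$. ∎

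**Corollary 2.** *For every norm and structure, $\Phi(n,p)\le\min\{(np+1)^{3p},\,p2^n\}$.*

*Proof.* For a fixed graph, apply Lemma 1 in $\mathbb R^{2p}$, where $K_0$ is the set of solutions in $W^p$ and $\mathcal K$ consists of the $np$ sets $\{X:X_j\in D_i\}$. This gives at most $(np+1)^{2p}$ solutions, and one of them is optimal for any given weights. Each has $p$ facilities, and there are at most $p^{p-1}$ graphs to consider. The second bound follows by keeping one solution for each coverable subset of $N$. ∎

## 3. Polynomial Dominating Sets for the MCLPIF

In this section we prove the polynomial entries of Table 1, for arbitrary radii $R_i$. We begin with parallelograms, where the two coordinates separate. The argument is the shortest-path treatment of distance constraints of Francis, Lowe and Ratliff [5].

**Theorem 3.** *If $g=2$, then $\Phi(n,p)\le(np)^2$ for every structure.*

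*Proof.* After a linear change of coordinates, the norm is $\ell_\infty$. Given a solution $X$, let $\delta$ be the distance in its link graph. For $s=1,2$, set
$$
X'_{js}=\max\{a_{is}-R_i-r\,\delta(j,k):\ X_k\in D_i,\ \delta(j,k)<\infty\}.
$$
These values differ by at most $r$ on linked facilities, so $X'$ is a solution. Each term in the maximum is at most $X_{ks}-r\delta(j,k)\le X_{js}$. Thus, $X_j\in D_i$ implies
$$
a_{is}-R_i\le X'_{js}\le X_{js}\le a_{is}+R_i,
$$
and so $X'_j\in D_i$. Finally, $X'_{js}$ is one of the $np$ numbers $a_{is}-R_i-hr$, with $i\in N$ and $h\in\{0,\dots,p-1\}$. ∎

In the other polynomial cases, the links can be controlled by a few shared parameters. For $T\subset\mathbb R^m\times\mathbb R^2$, we write $T(y)=\{x:(y,x)\in T\}$.

**Lemma 4.** *Let $K_0\subset\mathbb R^m$ and $T_1,\dots,T_\ell\subset K_0\times\mathbb R^2$ be compact and convex. There is a set $Z$ of at most $(\ell(n+1)^2)^{m+1}$ points with the following property. Suppose that $y\in K_0$ and $X_j\in T_{\tau(j)}(y)$ for all $j\in P$, for some map $\tau$. Then there are $y'\in K_0$ and $X'_j\in Z\cap T_{\tau(j)}(y')$ such that $X'_j$ covers every demand point covered by $X_j$.*

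*Proof.* For $t\le\ell$ and $I\subseteq N$ with $|I|\le2$, let
$$
K_{t,I}=\Big\{y:\ T_t(y)\cap\bigcap_{i\in I}D_i\ne\emptyset\Big\}.
$$
These sets are projections of compact convex sets, and there are fewer than $\ell(n+1)^2$ of them. Lemma 1 gives a set $U$ of at most $(\ell(n+1)^2)^m$ parameter vectors. For each $y'\in U$ and $t\le\ell$, apply Lemma 1 in the plane to $T_t(y')$ and the balls $D_i$. Let $Z$ consist of all the points so obtained. It has the stated size.

Given $y$ and $X$, put $C_j=\{i:X_j\in D_i\}$. The vector $y$ belongs to $K_0$ and to $K_{\tau(j),I}$ for all $j$ and all $I\subseteq C_j$ with $|I|\le2$. Hence, so does some $y'\in U$. For each $j$, any three or fewer sets among $T_{\tau(j)}(y')$ and the $D_i$, $i\in C_j$, then have a common point. By Helly's theorem all of them do, and their intersection meets $Z$. ∎

**Theorem 5.** *For Star and Matching, $\Phi(n,p)\le8(n+1)^6$ for every norm. For Complete and $g<\infty$, $\Phi(n,p)\le(n+1)^{2g+2}$.*

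*Proof.* For Star, apply Lemma 4 with $K_0=W$, using $T_1(y)=\{y\}$ for the center and $T_2(y)=y+r\mathbb B$ for the leaves. The same set $Z$ works for Matching, since each pair is a star.

For Complete, write $\|x\|=\max_{s\le g}|f_s(x)|$, with $f_s$ linear. Take $K_0=\prod_s f_s(W)$ and the single region
$$
T(y)=\{x:\ y_s\le f_s(x)\le y_s+r,\ s=1,\dots,g\}. \tag{2}
$$
Any $p$ points of $T(y)$ form a solution. Conversely, a solution lies in $T(y)$ for $y_s=\min_jf_s(X_j)$. Lemma 4 applies with $m=g$ and $\ell=1$. ∎

A ring-star contains a long path, but this path stays near the center and can be reordered. The exchange argument below is known from Hamiltonian cycles in unit disk graphs of bounded area [8].

**Theorem 6.** *There is an absolute constant $C$ such that $\Phi(n,p)\le(n+1)^C$ for Ring-Star and every norm.*

*Proof.* Cutting the parallelogram in (1) into a $4\times4$ grid, we write $r\mathbb B$ as a union of compact convex cells $Q_1,\dots,Q_{16}$ of diameter at most $r$. Given a solution with center $X_1$, assign to each ring facility $j$ a color $t$ with $X_j\in X_1+Q_t$. Two facilities of the same color can always be linked. We call a ring link *mixed* if its ends have different colors.

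Orient the ring. Suppose that it reads $\dots,j,k,\dots,j',k',\dots$, where $jk$ and $j'k'$ are mixed links with the same ordered pair of colors. Reversing the stretch from $k$ to $j'$ replaces these links by $jj'$ and $kk'$, which are feasible and not mixed. Repeating this step and relabeling, we obtain a solution with the same positions and at most $16\cdot15=240$ mixed links.

Let $y=(y_0,y_1,\dots,y_h)$, with $h\le480$, list the positions of the center and of the ends of the mixed links. The *pattern* of the solution consists of $h$, the colors $t_1,\dots,t_h$ of these ends, and the graph formed on them by the mixed links. The number of patterns is bounded by an absolute constant.

For a fixed pattern, define $K_0$ by $y_0\in W$, by $y_i\in y_0+Q_{t_i}$ for $1\le i\le h$, and by $\|y_i-y_{i'}\|\le r$ on the mixed links. Give the listed facilities the regions $\{y_0\},\dots,\{y_h\}$, and give any other facility of color $t$ the region $y_0+Q_t$. For every $y\in K_0$, every placement in these regions is a solution. It remains to apply Lemma 4, with $m\le962$ and $\ell\le497$, and take the union over the patterns. ∎

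## 4. Exponential Lower Bounds for the MCLPIF

In this section we construct chains of facilities whose links are almost fully stretched. Each facility is pulled by a demand point, and the chain adds up the small displacements of these points. The demand points on one half of the chain bound a coordinate of the middle facility from below, and those on the other half bound it from above. This confines the middle facility to any chosen one of exponentially many disjoint strips. The picture of links as strings is classical (see [5]).

### 4.1. Taut chains

We call $(u,f)$ a *regular pair*, and $f$ a *normal*, if $\|u\|=1$ and the norm is differentiable at $u$ with derivative $f$. In that case $(-u,-f)$ is also regular, $f(u)=1$, $f(x)\le\|x\|$ for all $x$, and
$$
\|\rho u+z\|=\rho+f(z)+o(\|z\|)\qquad\text{for each fixed }\rho>0. \tag{3}
$$
A norm is differentiable on a dense set, so it is the supremum of its normals. Hence there are exactly $2g$ normals, and infinitely many if $g=\infty$. Parallel normals are equal or opposite.

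A sequence $Y_1,\dots,Y_q$, with $q\ge3$, is a *taut chain* if there are regular pairs $(u_j,f_j)$ for $j<q$, regular pairs $(w_j,h_j)$ for $j\le q$, and numbers $t_j,s_j>0$ with the following properties, where $F_j=t_jf_j$ and $F_0=F_q=0$:

- **(T1)** $Y_{j+1}-Y_j=ru_j$ for $1\le j<q$.
- **(T2)** $F_{j-1}-F_j=s_jh_j$ for $1\le j\le q$.
- **(T3)** $F_{j-1}$ and $F_j$ are linearly independent for $1<j<q$.

We call the points $Y_j$ *joints*. At the two ends, (T2) always holds with $w_1=-u_1$ and $w_q=u_{q-1}$, so it only has to be checked at the inner joints.

Given $R>0$ and $\varepsilon>0$, the demand point of *depth* $c\in\mathbb R$ at joint $j$ is
$$
a_j(c)=Y_j+\Big(R+\frac{\varepsilon c}{s_j}\Big)w_j,
$$
and its coverage radius is $R$.

**Lemma 7.** *Consider a taut chain, finite sets $E_1,\dots,E_q\subset\mathbb R$, and depths $c_j\in E_j$.*

*(i) Suppose that $X_j$ covers $a_j(c_j)$ for $j\le q$, and that $\|X_{j+1}-X_j\|\le r$ for $j<q$. Then*
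$$
\sum_{j\le k}c_j\ \le\ \frac{F_k(Y_k-X_k)}{\varepsilon}\ \le\ -\sum_{j>k}c_j\qquad(1\le k<q). \tag{4}
$$
*In particular, $\sum_jc_j\le0$.*

*(ii) If $\sum_jc_j<0$, there are vectors $\eta_j$ such that, for all small $\varepsilon$, the points $X_j=Y_j+\varepsilon\eta_j$ satisfy $\|X_{j+1}-X_j\|\le r$, and $X_j$ covers $a_j(c)$ for every $c\in E_j$ with $c\le c_j$.*

*Proof.* (i) Let $\xi_j=X_j-Y_j$. The inequalities $h_j(a_j(c_j)-X_j)\le R$ and $f_j(X_{j+1}-X_j)\le r$ give
$$
\varepsilon c_j\le F_{j-1}(\xi_j)-F_j(\xi_j),\qquad F_j(\xi_{j+1})\le F_j(\xi_j).
$$
Put $\lambda_0=0$ and $\lambda_j=-F_j(\xi_j)$, so that $\lambda_q=0$. Then $\varepsilon c_j\le\lambda_j-\lambda_{j-1}$ for all $j$. Summing separately over $j\le k$ and over $j>k$ gives (4).

(ii) Set
$$
\sigma=-\frac{\sum_jc_j}{2q-1}>0,\qquad \mu_j=c_1+\dots+c_j+(2j-1)\sigma\quad(0\le j\le q).
$$
Then $\mu_0=-\sigma$ and $\mu_q=0$. Choose $\eta_j$ such that
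$$
F_{j-1}(\eta_j)=-\mu_{j-1}-\sigma,\qquad F_j(\eta_j)=-\mu_j. \tag{5}
$$
At an inner joint this is possible by (T3). At each end one of the equations reads $0=0$, and we take a solution of least norm of the other. It follows that $F_j(\eta_{j+1}-\eta_j)=-\sigma$ and $s_jh_j(\eta_j)=c_j+\sigma$. By (3),
$$
\begin{aligned}
\|X_{j+1}-X_j\|&=r-\varepsilon\sigma/t_j+o(\varepsilon),\\
\|a_j(c)-X_j\|&=R-\varepsilon(\sigma+c_j-c)/s_j+o(\varepsilon).
\end{aligned} \tag{6}
$$
For $c\le c_j$, the first-order terms are strictly negative, which proves the claim. ∎

**Remark 8.** In Lemma 7, feasibility depends on the whole chain. This may seem to conflict with [1, Theorem 6], which tests each facility only against the coverage regions of its neighbors. That test is necessary, but it is not sufficient in general. Take a Euclidean Line with $r=1$, and allocate to its four facilities the points $(0,0),(1,0),(3,0),(4,0)$, with radii $0,10,10,0$. All the sets $\mathcal M_j$ of [1] are nonempty, yet three links cannot span distance $4$. We make no use of that theorem.

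### 4.2. Two families of chains

For Line, Cycle and Tree we need a chain that moves steadily away from its start, so that its links cannot be rerouted. Three directions of normals are enough for this.

**Lemma 9.** *If $g\ge3$, there are unit vectors $u,v$ and a normal $\varphi$, with $\varphi(u)=1$ and $\kappa:=\varphi(v)\in(0,1]$, such that the steps $ru,rv,ru,rv,\dots$ define a taut chain with any number $q\ge3$ of joints.*

*Proof.* Take three pairwise nonparallel normals. After changing signs, they satisfy $\varphi_2=\alpha\varphi_1+\beta\varphi_3$ with $\alpha,\beta>0$. Let $(v,\varphi_2)$ be a regular pair. Since $1=\alpha\varphi_1(v)+\beta\varphi_3(v)$, we may assume by symmetry that $\varphi_1(v)>0$. Put $\varphi=\varphi_1$, and let $(u,\varphi)$ be a regular pair.

Take $F_j=\alpha\varphi_1$ on the odd links and $F_j=\varphi_2$ on the even links. These functionals are independent. At an inner joint their difference is $\pm\beta\varphi_3$, a positive multiple of a normal. ∎

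We call this chain the *zigzag*. Applying $\varphi$ shows that
$$
\|Y_k-Y_j\|\ge(1+\kappa)r\qquad\text{whenever }|j-k|\ge2. \tag{7}
$$

**Example 10.** In the Euclidean plane, take $u=(1,0)$ and $v=(3/5,4/5)$. The functionals $F_j$ alternate between $(3/5,0)$ and $(3/5,4/5)$. The demand points lie directly below the even inner joints and directly above the odd ones.

For the Complete structure the whole chain must have diameter $r$. We obtain it by almost reversing direction at each joint, which uses new normals at every step.

**Lemma 11.** *If $3\le q\le g/16$, there is a taut chain with $q$ joints such that $\|Y_j-Y_k\|<r$ whenever $|j-k|\ge2$.*

*Proof.* Divide the unit circle into $16$ arcs of length at most $1/2$. One of them carries at least $2q$ distinct normals. Choose regular pairs $(v_i,\varphi_i)$, $1\le i\le2q-3$, in order along this arc and with distinct normals.

Every supporting functional of norm one at a point of the arc is at least $1/2$ on $v_1$. Thus these functionals, which rotate monotonically by convexity, turn by less than a half-turn along the arc. It follows that the $\varphi_i$ are pairwise independent and that
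$$
\varphi_{2j-2}=\alpha_j\varphi_{2j-3}+\beta_j\varphi_{2j-1},\qquad\alpha_j,\beta_j>0\qquad(1<j<q).
$$
Set $u_j=(-1)^jv_{2j-1}$ and $f_j=(-1)^j\varphi_{2j-1}$. Let $t_1=1$ and $t_j=t_{j-1}\beta_j/\alpha_j$, and define the joints by $Y_1=0$ and (T1). At an inner joint,
$$
F_{j-1}-F_j=(-1)^{j-1}\frac{t_{j-1}}{\alpha_j}\,\varphi_{2j-2}.
$$
Hence the chain is taut.

For $m=|j-k|\ge2$, we have $Y_k-Y_j=\pm rz$, where $z=e_1-e_2+e_3-\dots\pm e_m$ and $e_1,\dots,e_m$ are some of the $v_i$, taken in order. If $m$ is even, pairing consecutive terms bounds $\|z\|$ by the length of the arc, which is at most $1/2$.

For odd $m\ge3$, we use a strict version of Swanepoel's zonogon argument [14, Lemma 7]. The points $e_1,\dots,e_m,-e_1,\dots,-e_m$ appear in this order on the unit circle, and their normals are distinct. No three are collinear, since three collinear boundary points lie on a supporting line and would share their normal. They are therefore the vertices of a centrally symmetric polygon $\Pi\subseteq\mathbb B$. With $e_{m+1}=-e_1$ and $d_i=(e_{i+1}-e_i)/2$, we have
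$$
\Pi=\sum_{i=1}^m[-d_i,d_i],\qquad z=-d_1+d_2-d_3+\dots-d_m.
$$
In particular, $z\in\Pi$. If $z$ were on the boundary of $\Pi$, some linear functional $\psi\ne0$ would satisfy $\psi(z)=\sum_i|\psi(d_i)|$. Then $\psi(d_1)\le0$, $\psi(d_2)\ge0$ and $\psi(d_3)\le0$. The edge vectors $d_1,d_2,d_3$ turn strictly, by less than a half-turn in total, so $d_2$ is a strictly positive combination of the independent vectors $d_1$ and $d_3$. This forces $\psi(d_1)=\psi(d_3)=0$, a contradiction. Hence $z$ is interior to $\Pi$, and $\|z\|<1$. ∎

We call this chain the *folded chain*.

### 4.3. The number of candidate sites

Consider an instance formed by the points $a_j(c)$, $c\in E_j$, and possibly some auxiliary demand points, all with radius $R$. We say that the structure *enforces* the chain if, for any finite sets $E_j$, the following hold for all small $\varepsilon$ and all choices $c_j\in E_j$:

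- **(E1)** Any solution that covers the auxiliary points and all the $a_j(c_j)$ has facilities, not necessarily distinct, that satisfy the hypothesis of Lemma 7(i).
- **(E2)** If $\sum_jc_j<0$, the points of Lemma 7(ii) are facilities of a solution that covers the auxiliary points.

**Lemma 12.**

1. *Complete enforces the folded chain for all $p\ge q$ and all $R>0$, with no auxiliary points.*
2. *Line and Tree enforce the zigzag with $q=p$ and $R=\kappa r/5$, with no auxiliary points.*
3. *If $p\ge p_0$, where $p_0$ depends only on the norm, Cycle enforces the zigzag with $q=\lfloor p/3\rfloor$, for a suitable $R>0$ and $p-q$ auxiliary points.*

*Proof.* (1) All pairs of facilities are linked, so (E1) holds. For (E2), the strict inequalities of Lemma 11 persist when $\varepsilon$ is small, and the remaining $p-q$ facilities can be placed at $X_1$.

(2) A facility that covers a demand point of joint $j$ lies within $2R+O(\varepsilon)$ of $Y_j$. For small $\varepsilon$ we have $4R+O(\varepsilon)<\kappa r\le r$, so no facility serves two joints. A solution as in (E1) therefore has exactly one facility at each joint. By (7), only facilities at consecutive joints can be linked. The link graph is connected, so all these links are present. This proves (E1), and (E2) is immediate.

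(3) We close the zigzag with a slack return route. Put
$$
Y^+=Y_q+(1-\kappa/2)ru,\qquad Y^-=Y_1-(1-\kappa/2)ru,
$$
and let $e$ be a unit vector with $\varphi(e)=0$. The route is the polygonal path through $Y^+$, $Y^++\Delta e$, $Y^-+\Delta e$ and $Y^-$, where $\Delta>0$ is chosen next.

The joints and $Y^\pm$ lie within $2r$ of a line with direction $u+v$, and $e$ is not parallel to that line. Hence we can choose $\Delta/r$, depending only on the norm, so that the middle segment is at distance at least $2r$ from all joints. On the other two segments $\varphi$ is constant, while each step of the zigzag increases $\varphi$ by at least $\kappa r$. Thus the route avoids all joints and stays at distance at least $(1+\kappa/2)r$ from the inner ones.

The route has length at most $2\Delta+(q+1)r$. Place $p-q$ equally spaced auxiliary points on it, the first at $Y^+$ and the last at $Y^-$. For large $p$, the spacing is less than $r$ and $q\ge3$. Placing one facility at each auxiliary point gives (E2).

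Choose $R\le\kappa r/10$ and smaller than one fifth of the least distance between any two of the $p$ joints and auxiliary points. For small $\varepsilon$, a solution as in (E1) has exactly one facility near each of these $p$ places. The facility at an inner joint can be linked only to those at the two neighboring joints. It has degree two in the cycle, so both links are present. Every link of the chain has an inner joint as an end, and (E1) follows. ∎

We can now state the main result.

**Theorem 13.** *The following bounds hold, even for instances with a common positive coverage radius.*

1. *For Line and Tree, if $g\ge3$ and $n\ge p\ge3$, then $\Phi(n,p)\ge\lfloor n/p\rfloor^{\lfloor p/2\rfloor}$.*
2. *For Cycle, if $g\ge3$ and $n\ge p\ge p_0$, then $\Phi(n,p)\ge\lfloor n/p\rfloor^{\lfloor p/6\rfloor}$.*
3. *For Complete, $\Phi(n,p)\ge\lfloor n/q\rfloor^{\lfloor q/2\rfloor}$ for every integer $q$ with $3\le q\le\min\{n,p,g/16\}$. Here $R,r>0$ can be prescribed arbitrarily.*

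*Proof.* Take the enforced chain of Lemma 12, and put $k=\lfloor q/2\rfloor$. Let $M=\lfloor n/p\rfloor$ in the first two cases and $M=\lfloor n/q\rfloor$ in the third. For $1\le j\le k$, with $d$ ranging over $\{0,\dots,M-1\}$, define
$$
E_j=\{dM^{j-1}\},\qquad E_{k+j}=\Big\{-dM^{j-1}-\frac1{2k}\Big\}.
$$
If $q$ is odd, let $E_q=\{0\}$. Fix $\varepsilon$ small enough for (E1) and (E2). The resulting instance has at most $n$ demand points, including the auxiliary ones. Let $Z$ be an FDS for it.

Take any integer $0\le\nu<M^k$, with base-$M$ expansion $\nu=\sum_{j\le k}d_jM^{j-1}$. At joints $j$ and $k+j$, select the demand points with digit $d_j$. Select also the auxiliary points and, if $q$ is odd, the point $a_q(0)$. The selected depths satisfy
$$
\sum_{j\le k}c_j=\nu,\qquad\sum_{j>k}c_j=-\nu-\tfrac12 .
$$
Their total is negative, so by (E2) some solution covers all the selected points.

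Give weight $1$ to the selected points and weight $1/(2n)$ to the others. Then every optimal solution covers all the selected points. By (E1) and (4), it has a facility in the strip
$$
S_\nu=\Big\{x\in\mathbb R^2:\ \nu\le\frac{F_k(Y_k-x)}{\varepsilon}\le\nu+\frac12\Big\}.
$$
Thus $Z$ meets each of the $M^k$ pairwise disjoint strips $S_\nu$, and $|Z|\ge M^k$. ∎

**Corollary 14.** *Fix a planar norm and one of the seven structures. Then $\Phi(n,p)$ is bounded by a polynomial in $n$ and $p$ if and only if one of the following holds:*

1. *The structure is Matching, Star or Ring-Star.*
2. *The structure is Complete and $\mathbb B$ is a polygon.*
3. *$\mathbb B$ is a parallelogram.*

*Otherwise, $\Phi(n,p)=n^{\Theta(p)}$ for large fixed $p$ and $n\to\infty$, and $\Phi(n,\lfloor n/2\rfloor)=2^{\Theta(n)}$.*

*Proof.* The upper bounds are Corollary 2 and Theorems 3, 5 and 6. The lower bounds are Theorem 13, with $q=p$ for Complete. ∎

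For Complete with a block norm, $g\ge48$ and $p\ge g/16$, Theorems 5 and 13 place the exponent of $n$ between $\lfloor g/32\rfloor$ and $2g+2$. Hence, approximating the Euclidean norm by finer polygons necessarily raises the degree in proportion to the number of sides.

## 5. Computational Complexity of the Complete Structure

In this section we use the folded chain to obtain lower bounds for all exact algorithms, whether or not they rely on candidate sites. All numerical data are rational and encoded in binary. If $p\ge n$, each demand point can have its own facility, so the number of facilities is effectively unlimited.

The Exponential Time Hypothesis (ETH) states that, for some $\gamma_0>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\gamma_0m})$. By the sparsification lemma [7] and the textbook reduction from 3-SAT, it has the following standard consequence: for some $\gamma>0$, Subset Sum with $m$ items of $O(m)$ bits cannot be solved in time $O(2^{\gamma m})$.

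**Theorem 15.** *Fix rational numbers $R,r>0$, and consider the Euclidean MCLPIF with the Complete structure, common radius $R$ and link radius $r$.*

1. *The problem is NP-hard even if $p\ge n$.*
2. *Under ETH, there is $\delta>0$ such that, for every sufficiently large fixed $p$, the problem cannot be solved in time $O(L^{\delta p})$, where $L$ is the input length.*

*Proof.* Let $q\ge3$. Let $E_1,\dots,E_{q-1}$ be finite sets of nonnegative integers, each containing $0$, and let $\theta\ge0$ be an integer. Assume that all these numbers have at most $b$ bits. We reduce to the MCLPIF the computation of
$$
V=\max\Big\{\sum_{j<q}c_j:\ c_j\in E_j,\ \sum_{j<q}c_j\le\theta\Big\}.
$$

*The instance.* Use the folded chain with these depth sets and with $E_q=\{-\theta-\frac12\}$. The points $a_j(0)$, $j<q$, and the point at joint $q$ are *heavy*, with weight $H=1+\sum_{j<q}\max E_j$. Any other point $a_j(c)$ has weight $c-c^-$, where $c^-$ is the predecessor of $c$ in $E_j$. These light weights add up to $H-1$.

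For small $\varepsilon$ and any $p\ge q$, the optimal value is $qH+V$. Indeed, (E2) applied to a maximizer for $V$ gives a solution of at least this value. In particular, every optimal solution covers all the heavy points. Let $c_j$ be the greatest depth that such a solution covers at joint $j$. Its light weight is at most $\sum_{j<q}c_j$. By (E1) and Lemma 7(i), this integer is at most $\theta+\frac12$, and hence at most $V$.

*The encoding length.* In the proof of Lemma 11, take
$$
v_i=\Big(\frac{1-\tau_i^2}{1+\tau_i^2},\ \frac{2\tau_i}{1+\tau_i^2}\Big),\qquad\tau_i=\frac{i}{8q}.
$$
These points lie on an arc of length less than $1/2$, and $\varphi_i=\langle v_i,\cdot\rangle$. The quantities $t_j$, $s_j$, $Y_j$ and $r^2-\|Y_j-Y_k\|^2$ are then rational, with encoding length polynomial in $q$.

Every negative sum of depths is at most $-\frac12$, so $\sigma\ge1/(4q)$ in Lemma 7(ii). In view of (5), there is an integer $\Lambda=2^{{\rm poly}(q,b)}$ that bounds, for all such choices of depths, the numbers
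$$
\|\eta_j\|,\quad\frac{|c|}{s_j}\ \ (c\in E_j),\quad\frac{t_j}{\sigma},\quad\frac{s_j}{\sigma},\quad\frac1R,\quad\frac1r,\quad\frac1{r-\|Y_j-Y_k\|}\ \ (|j-k|\ge2).
$$
Take $\varepsilon=1/(4\Lambda^4)$. For the Euclidean norm, the remainder in (3) is at most $\|z\|^2/(2\rho)$. Thus the remainders in (6) are at most $2\varepsilon^2\Lambda^3=\varepsilon/(2\Lambda)$, while the first-order terms are at most $-\varepsilon/\Lambda$. Distances between nonconsecutive joints change by at most $2\varepsilon\Lambda\le1/\Lambda$. Hence this $\varepsilon$ satisfies (E2), and (E1) holds for every $\varepsilon$. The instance can be built in time ${\rm poly}(q,b)\sum_j|E_j|$.

*The reductions.* Consider a Subset Sum instance with items $x_1,\dots,x_m$ and target $\theta$. For the first statement, take $q=m+1$, $E_j=\{0,x_j\}$ and $p=n=2m+1$. The answer is positive if and only if $V=\theta$.

For the second statement, take $q=p$. As in the usual reduction from Subset Sum to $k$-SUM, split the items into $p-1$ nearly equal groups, and let $E_j$ be the set of subset sums of group $j$. Again, the answer is positive if and only if $V=\theta$. Both the construction time and $L$ are at most $2^{m/(p-1)}{\rm poly}(m)$. If $\delta=\gamma/4$ and $p\ge3+2/\gamma$, an $O(L^{\delta p})$ algorithm would solve Subset Sum in time $2^{\gamma m/2}{\rm poly}(m)$, contradicting ETH. ∎

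Without links and with a common radius, the CIP set and the algorithm of Marx and Pilipczuk [11] give an exponent $O(\sqrt p)$. The linear exponent in Theorem 15 is therefore caused by the interconnection. The first statement also depends on the norm, as the next result shows.

**Proposition 16.** *For a fixed block norm with rational sides, the MCLPIF with the Complete structure and $p\ge n$ can be solved in polynomial time.*

*Proof.* Since $p\ge n$, the optimum is the maximum, over $y\in K_0$, of the total weight of the balls $D_i$ that meet the region $T(y)$ in (2). Apply Lemma 1 to the $n$ sets $\{y\in K_0:T(y)\cap D_i\ne\emptyset\}$. It shows that at most $(n+1)^g$ vectors $y$ have to be examined. Each of them can be computed and evaluated by linear programming. ∎

## 6. Conclusions

We have determined, for every planar norm and seven link structures, when Church's discretization of the MCLP has a polynomial counterpart for interconnected facilities. The answer is not monotone in the set of links. In the Euclidean plane, a line needs exponentially many sites, a ring-star containing it needs only polynomially many, and the complete graph again needs exponentially many. We have also shown that, with binary-encoded data, complete interconnection alone makes the Euclidean problem NP-hard.

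Some questions remain open. Our bounds determine the exponent of $n$ only up to a constant factor, and it would be interesting to know whether $p/2+O(1)$ is the right exponent for Line. The constructions use exponentially small displacements, so they do not apply when links may exceed $r$ by a fixed relative tolerance. Finally, Theorem 15 uses large weights, and it does not decide the complexity of the Euclidean Complete problem with $p\ge n$ and unit weights.
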